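# Nearly Tight Generalization Bounds for Few-Qubit Quantum Neural Networks Trained with Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Yao, Liu and Wang bounded the generalization gap of quantum neural networks (QNNs) trained by stochastic gradient descent. Their bound grows exponentially with the number of iterations, and they left Adam and RMSProp open. We determine how far such a bound can be improved for these optimizers. Consider $K$ trainable Pauli rotations on $N$ qubits, $m$ samples, and $T$ iterations at learning rate $\eta\le 1/K$. Put $\tau=\eta KT$, and let $\varepsilon\in(0,1]$ be the constant in Adam's denominator. For bounded smooth losses, fixed momentum parameters and gradients without shot noise, the expected gap is

$$\widetilde O\Big(\min\Big\{\frac{\tau}{\sqrt m},\ \sqrt{\frac{N\tau}{\varepsilon m}}\Big\}\Big)$$

for every initialization and batch size. We construct networks on logarithmically many qubits that attain this rate up to logarithmic factors, until it reaches a constant. The construction covers every batch size, provided that $\tau$ and the number of epochs are at least polylogarithmic and $K\ge\widetilde\Omega(\tau\sqrt m)$. Thus, for polynomial-size networks on polylogarithmically many qubits and at least inverse-polynomial $\varepsilon$, Adam first overfits in the worst case at $\tau=\widetilde\Theta(\sqrt m+\varepsilon m)$.

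## 1 Introduction

A quantum neural network is a parameterized circuit whose angles are chosen by a classical optimizer. Bounds that count parameters say nothing about its generalization once there are more parameters than samples. In that regime it is natural to ask what the optimizer can reach in the available time.

Zhu, Yao, Liu and Wang [1] studied this question for data re-uploading QNNs trained by stochastic gradient descent (SGD). They proved a uniform stability bound and recommended learning rates of order $1/K$. The recursion in their proof grows by a factor $1+\Theta(\eta K)$ per iteration. Even at the recommended rate, the bound is therefore vacuous once the *training budget*

$$\tau=\eta KT$$

is much larger than $\log m$. They proposed an extension to RMSProp and Adam [2] as future work.

Adam brings two further difficulties. Its update can magnify a change in the gradient by a factor $1/\varepsilon$. With mini-batches, it also need not decrease the training loss, even on average [3]. We give an analysis that uses neither stability nor descent, together with examples that show its limits. Our contributions are as follows.

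- **Upper bounds (Theorem 1).** Coordinatewise optimizers with bounded steps have gap $O(\tau/\sqrt m)$. If the update is $\Lambda$-Lipschitz in the past gradients, with fading memory, and $\eta K\le1$, the gap is also $\widetilde O(\sqrt{N\Lambda\tau/m})$. For Adam, $\Lambda=O(1/\varepsilon)$.
- **A single-qubit lower bound (Theorem 2).** For full-batch Adam with $\varepsilon\le m^{-1/2}$ and $K\ge Cm$, the first bound is tight up to a constant factor for $\tau\le c\sqrt m$, from every initialization.
- **A lower bound for every batch size (Theorem 3).** Under the size conditions in the abstract, the minimum of the two bounds is tight up to logarithmic factors for few-qubit networks. This includes batch size one.

### 1.1 Related Work

Caro et al. [4] proved the capacity bound $O(\sqrt{K\log K/m})$, with a refinement for circuits in which few gates change appreciably. Rodriguez-Grasa et al. [5] gave PAC-Bayesian bounds in terms of the norms of learned channels. The closest work to [1] is that of Yang, Xie and Xu [6]. Their stability bound for SGD has no factor for the number of uploads or the data dimension, and it covers decaying learning rates. At a constant learning rate it remains exponential in $T$. We know of no earlier matching bounds for QNNs trained with Adam.

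Classically, Wilson et al. [7] showed that adaptive methods can generalize worse than SGD. Clerico et al. [8] bounded the generalization of deterministic iterations by following the density of a random initialization. Our bounds also allow a fixed initialization.

We borrow the supersample of Steinke and Zakynthinou [9], the use of Gaussian noise only in the analysis from Neu et al. [10], and the chaining of mutual information from Asadi, Abbe and Verdú [11]. We also use the standard Nishimori symmetry between a signal and a posterior sample. Eldan [12] used the Gaussian width of a set of gradients as a complexity measure in another context. The new step in our upper bound is to control the information gained per iteration by a *local* width of circuit gradients.

## 2 Preliminary

### 2.1 Notations

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for vector norms. The Pauli rotations are $R_y(\theta)=e^{-i\theta Y/2}$ and $R_z(\theta)=e^{-i\theta Z/2}$. The positive constants $c,C$ may change from line to line. They depend only on the fixed optimizer constants, $(A,\mu)$ or $(\beta_1,\beta_2)$, introduced below. A tilde hides powers of $\log(2mKT/\varepsilon)$.

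### 2.2 Quantum Neural Networks and Optimizers

A QNN on $N$ qubits has output

$$f(\theta,x)=\operatorname{Tr}[\mathcal M U\rho_{in}U^\dagger],\qquad U=V_K(x)e^{-i\theta^{(K)}P_K/2}\cdots V_1(x)e^{-i\theta^{(1)}P_1/2}V_0(x).$$

Here $\|\mathcal M\|\le1$, the $P_j$ are Pauli operators, and the $V_j(x)$ are arbitrary unitaries. This includes the data re-uploading networks of [1]. The parameter shift rule gives $|\partial_jf|,|\partial_j^2f|\le1$.

**Basic setup.** The loss $\ell(\cdot,y):[-1,1]\to[0,1]$ is twice continuously differentiable, with $|\ell'|,|\ell''|\le1$. The training set consists of $m$ i.i.d. examples. The initialization $\theta_0$ and the batch indices are independent of it. Let $g_t$ be the exact gradient at $\theta_t$ of the average loss on batch $t$. We study

$$\mathrm{Gen}=\mathbb E\big[\mathcal R(\theta_T)-\hat{\mathcal R}(\theta_T)\big],$$

where $\mathcal R$ and $\hat{\mathcal R}$ are the population and empirical risks. The lower bounds use the linear loss $\ell(f,y)=(1-yf)/2$, which also satisfies the assumptions of [1].

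**Definition 1 (Regular optimizer).** Let $A,\Lambda\ge1$ and $0<\mu<1$. An optimizer is *$(A,\Lambda,\mu)$-regular* if $\theta_{t+1}=\theta_t-\eta u_t$ with $u_t^{(j)}=\Psi_t(g_t^{(j)},\dots,g_0^{(j)})$, where on $[-1,1]^{t+1}$

$$\Psi_t(0)=0,\qquad |\Psi_t|\le A,\qquad |\Psi_t(a)-\Psi_t(a')|\le\Lambda\sum_{k=0}^t\mu^k|a_k-a'_k|.$$

SGD and SGD with fixed momentum are regular with $\Lambda=1$.

**Adam.** Fix $0\le\beta_1<\sqrt{\beta_2}<1$, and let $0<\varepsilon\le1$. In each coordinate, Adam uses

$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon},\qquad \hat m_t=\sum_{k=0}^tp_{t,k}\,g_{t-k},\qquad \hat v_t=\sum_{k=0}^tq_{t,k}\,g_{t-k}^2.$$

The weights $p_{t,k}\propto\beta_1^k$ and $q_{t,k}\propto\beta_2^k$ each sum to one. The case $\beta_1=0$ is RMSProp with bias correction.

By Cauchy–Schwarz, $|u_t|\le A:=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. For two gradient sequences, the identity $(\sqrt{\hat v}+\varepsilon)(u-u')=\hat m-\hat m'+u'(\sqrt{\hat v'}-\sqrt{\hat v})$ gives

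$$(\sqrt{\hat v_t}+\varepsilon)|u_t-u'_t|\le\sum_kp_{t,k}|g_{t-k}-g'_{t-k}|+A\Big(\sum_kq_{t,k}|g_{t-k}-g'_{t-k}|^2\Big)^{1/2}.\tag{1}$$

Since $p_{t,k}\le\beta_1^k$ and $q_{t,k}\le\beta_2^k$, Adam is regular with $\Lambda=(1+A)/\varepsilon$ and $\mu=\sqrt{\beta_2}$.

## 3 Main Result

We first state the upper bounds, then the lower bounds, and then their implications. Complete proofs are in the appendix.

### 3.1 Generalization of Regular Optimizers

**Theorem 1 (Upper bounds).** Every QNN trained by an $(A,\Lambda,\mu)$-regular optimizer satisfies

$$|\mathrm{Gen}|\le \frac{9A\tau}{\sqrt m}.\tag{2}$$

If $\eta K\le1$, then also

$$|\mathrm{Gen}|\le C\sqrt{\frac{\Lambda\tau\,(N+\log(2mK))\log(2K)}{m}}.\tag{3}$$

*Proof sketch.* We follow the information that a slightly noisy copy of $\theta_t$ carries about the training set. Two parameter vectors that explain the same noisy copy implement nearby unitaries on every segment of the circuit. The gradients at all such vectors form a set of Gaussian width $\widetilde O(N\sqrt K)$, whereas the cube $[-1,1]^K$ has width of order $K$. This limits the information gained in one iteration to $\widetilde O(N\Lambda\eta K)$. See Appendices A and B.

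### 3.2 Lower Bounds for Adam

**Theorem 2 (One qubit, full batch).** For $K\ge Cm$ there are a single-qubit QNN with $K$ trainable gates and a data distribution with the following property. From every initialization, full-batch Adam with $\tau\le c(\sqrt m+\varepsilon m)$ has

$$\mathrm{Gen}\ge \frac{c\,\tau}{\sqrt m+\varepsilon m}.$$

The proof, in Appendix C, uses the fact that a full-batch gradient can have entries of size $m^{-1/2}$, which Adam rescales. This does not happen in the same example with batches of size one. The next construction covers all batch sizes and also reaches the square root in (3).

**Theorem 3 (Every batch size).** There is a constant $C_0$, depending only on $\beta_1,\beta_2$, for which the following holds. Put

$$\lambda=\lceil C_0\log(2mT/\varepsilon)\rceil,\qquad R=\min\{\tau,\sqrt{\tau/\varepsilon}\}.$$

Assume that $\eta K\le1$, $R\ge\lambda^{10}$ and $K\ge\lambda\tau\sqrt m$. Let each batch consist of $B$ independent uniform indices, where $BT\ge\lambda^2m$, or let each batch be the whole training set. Then there are a data distribution and a QNN with $K$ trainable $R_y$ gates, one data upload and $O(\lambda+\log K)$ qubits, such that Adam started at $\theta_0=0$ has

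$$\mathrm{Gen}\ge c\,\min\Big\{1,\ \frac{R}{\lambda^{12}\sqrt m}\Big\}.$$

*Proof sketch.* The parameters form a memory and a clock. The memory starts at an unstable critical point of a term shared by all examples. Each example gives it a tiny push, and the instability amplifies the average push. Since the amplifying force is the same for all examples, it is not affected by batch noise.

A readout term compares the memory with the input. Its large, noisy gradient would interfere with this process, so the clock keeps it switched off until the last iterations. See Appendix D.

### 3.3 The Overfitting Budget and its Implications

**Corollary 4.** Let $m\to\infty$ and $m^{-O(1)}\le\varepsilon\le1$. Consider Adam with $\eta K\le1$ on QNNs with $K\le\mathrm{poly}(m)$ and $N\le\mathrm{polylog}(m)$.

1. The gap tends to zero if $\tau\le(\sqrt m+\varepsilon m)/\log^{a}m$, for a sufficiently large constant $a$.
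2. For every batch size, there is such a training problem with $\tau=\widetilde O(\sqrt m+\varepsilon m)$ and $\mathrm{Gen}\ge c$.

*Proof.* For part 1, use (2) if $\varepsilon\le m^{-1/2}$ and (3) otherwise. For part 2, apply Theorem 3 with $T=m^2$, $\tau=\lambda^{24}(\sqrt m+\varepsilon m)$ and $K=\lceil\lambda\tau\sqrt m\rceil$. ∎

**Dependence on the optimizer.** In this class of networks, (3) shows that SGD and momentum SGD generalize until $\tau=\widetilde\Omega(m)$. Adam with $\varepsilon\le m^{-1/2}$ can overfit at $\tau=\widetilde O(\sqrt m)$. The proof of (2) uses only the bound on the steps, so no optimizer that moves each angle by $O(\eta)$ per step can overfit at $\tau=o(\sqrt m)$.

**The role of $\varepsilon$.** Up to logarithms, $\varepsilon$ has no effect on the worst-case overfitting budget below $m^{-1/2}$. Above this value the budget grows in proportion to $\varepsilon$.

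**Batch size and data uploads.** Neither changes the worst-case budget by more than logarithmic factors. The upper bounds allow any number of uploads, and Theorem 3 needs only one.

## 4 Conclusion and Future Work

The optimizer-dependent guarantee of [1] extends to Adam, in expectation, with polynomial dependence on training time. For few-qubit networks in the range of Theorem 3, only logarithmic factors can be gained beyond this.

We do not know whether the factor $N$ in (3) is necessary. Theorem 3 uses a specially designed circuit and a fixed initialization, and its logarithmic powers are not optimized. It would be interesting to obtain its small-batch conclusion from a random initialization, and to account for shot noise.

# Appendix

## A Auxiliary Lemmas

Let $\xi,\tilde\xi$ be independent standard Gaussian vectors. Besides scalar concentration inequalities, we use the following facts.

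- **(F1)** [13] For Hermitian $n\times n$ matrices $M_1,\dots,M_k$ of norm at most one, $\mathbb E\|\sum_j\xi_jM_j\|\le\sqrt{2k\log(2n)}$.
- **(F2)** [14] For a smooth Lipschitz matrix-valued function $F$, $\mathbb E\|F(\xi)-\mathbb EF\|\le\frac\pi2\mathbb E\|\sum_j\tilde\xi_j\partial_jF(\xi)\|$.
- **(F3)** (Sudakov–Fernique [15].) If centered Gaussian processes on a finite set satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X\le\mathbb E\max Y$.
- **(F4)** [9] Fix examples $z_{i,0},z_{i,1}$ for $i\le m$. Let $\omega$ be uniform on $\{0,1\}^m$, let $Y$ be any random variable, and let $\phi$ take values in an interval of length $b$. Then

$$\Big|\mathbb E\frac1m\sum_i\big[\phi(Y,z_{i,1-\omega_i})-\phi(Y,z_{i,\omega_i})\big]\Big|\le b\sqrt{2\mathsf I(\omega;Y)/m}.$$

Draw $2m$ independent examples and train on $(z_{i,\omega_i})_{i\le m}$. In Appendices A and B we condition on these $2m$ examples, the initialization and the batch indices. Each $\theta_t$ is then a function of $\omega$.

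**Lemma 5 (From information to generalization).** Suppose that under every such conditioning

$$\mathsf I\big(\omega;\theta_T+\sigma\xi/\sqrt K\big)\le J/\sigma^2\qquad\text{for all }0<\sigma\le1.$$

Then $|\mathrm{Gen}|\le9\sqrt{2J/m}$.

*Proof.* Let $h(\theta,z)=\ell(f(\theta,x),y)$ and $\mathcal P_\sigma h(\theta,z)=\mathbb Eh(\theta+\sigma\xi/\sqrt K,z)$. Since $|\partial_j^2h|\le2$, the heat equation gives $|\mathcal P_\sigma h-h|\le\sigma^2$. With $\sigma_k=2^{-k}$, we have

$$h=\mathcal P_1h+\sum_{k\ge0}\mathcal P_{\sigma_{k+1}}h_k,\qquad h_k=h-\mathcal P_{\sqrt{\sigma_k^2-\sigma_{k+1}^2}}\,h,\qquad |h_k|\le4^{-k}.$$

Apply (F4) to each term and average over the conditioning. The total is at most $\sqrt{2J/m}\,\big(1+\sum_k2\cdot4^{-k}2^{k+1}\big)=9\sqrt{2J/m}$. ∎

For an interval $I$ of gate indices, let $U_I(\theta)$ be the ordered product of $V_j(x)e^{-i\theta^{(j)}P_j/2}$ over $j\in I$, taken in direct sum over the $2m$ inputs. Define

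$$\operatorname{dist}(\theta,\theta')=\max_{I\ne\emptyset}\sqrt{K/|I|}\;\|U_I(\theta)-U_I(\theta')\|,\qquad H=\log(2^{N+2}mK).$$

This is a pseudometric, and telescoping gives

$$\operatorname{dist}(\theta,\theta')\le K\|\theta-\theta'\|_\infty/2.\tag{4}$$

For $I=[a,b)$, put

$$\Gamma_I(\theta)=\sum_{j\in I}\xi_j\,U_{[a,j)}(\theta)^\dagger P_jU_{[a,j)}(\theta).$$

The derivative of $U_I$ in direction $\xi$ is $-\frac i2U_I\Gamma_I$. For fixed $\theta$, (F1) gives

$$\mathbb E\|\Gamma_I(\theta)\|\le\sqrt{2H|I|}.\tag{5}$$

**Lemma 6 (Gaussian perturbations are close).** For fixed $\theta$ and $\sigma\le1$, we have $\operatorname{dist}(\theta,\theta+\sigma\xi/\sqrt K)\le3\sqrt H$ with probability at least $1-1/K$.

*Proof.* Fix $I$, and put $r=\sigma\sqrt{|I|/K}\le1$ and $F(\xi)=U_I(\theta+\sigma\xi/\sqrt K)$. Then $\mathbb EF=e^{-r^2/8}U_I(\theta)$. By (F2) and (5),

$$\mathbb E\|F-U_I(\theta)\|\le r^2/8+\tfrac\pi4r\sqrt{2H}.$$

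This norm is an $(r/2)$-Lipschitz function of $\xi$. By Gaussian concentration, it exceeds its mean by $\frac r2\sqrt{6\log K}$ with probability at most $K^{-3}$. The three terms add to at most $3r\sqrt H$. Take a union bound over at most $K^2$ intervals. ∎

**Lemma 7 (Local width of gradients).** For fixed $\theta'$ and $r\ge0$,

$$\mathbb E\sup|\langle\xi,\nabla f(\theta,x)\rangle|\le\sqrt{2HK}\,\big(1+r\lceil\log_2K\rceil\big),$$

where the supremum is over the $2m$ inputs and all $\theta$ with $\operatorname{dist}(\theta,\theta')\le r$.

*Proof.* We have $|\langle\xi,\nabla f(\theta,x)\rangle|\le\|\Gamma_{[1,K]}(\theta)\|$. We split intervals dyadically, as in Young's theory of integration. If $I$ is $I_1$ followed by $I_2$, then

$$\Gamma_I=\Gamma_{I_1}+U_{I_1}^\dagger\Gamma_{I_2}U_{I_1}.$$

Hence $\Delta_I=\|\Gamma_I(\theta)-\Gamma_I(\theta')\|$ satisfies

$$\Delta_I\le\Delta_{I_1}+\Delta_{I_2}+2r\sqrt{|I_1|/K}\;\|\Gamma_{I_2}(\theta')\|.$$

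The last term does not depend on $\theta$. By (5), its expectation is at most $r|I|\sqrt{2H/K}$.

Bisect repeatedly down to singletons, for which $\Delta_I=0$. There are $\lceil\log_2K\rceil$ levels, and each contributes at most $r\sqrt{2HK}$. Adding (5) for $\Gamma_{[1,K]}(\theta')$ proves the claim. ∎

## B Proof of Theorem 1

Comparison with a Gaussian centered at $\theta_0$ gives

$$\mathsf I\big(\omega;\theta_T+\sigma\xi/\sqrt K\big)\le\frac{K\,\mathbb E\|\theta_T-\theta_0\|_2^2}{2\sigma^2}\le\frac{A^2\tau^2}{2\sigma^2}.$$

Lemma 5 now proves (2). We turn to (3).

**The information gained in one step.** Fix $t$, and put $\nu=\sigma/\sqrt K$. For $s\in[0,1]$, let

$$\vartheta(\omega)=\theta_t(\omega)-s\eta u_t(\omega),\qquad Y=\vartheta(\omega)+\nu\xi.$$

Given $Y$, draw $\omega'$ from the posterior, independently of $\omega$. Set $\xi'=(Y-\vartheta(\omega'))/\nu$. The pair $(\omega',Y)$ has the same law as $(\omega,Y)$. In particular, $\xi'$ is standard Gaussian and independent of $\omega'$.

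Up to an additive constant,

$$\mathsf I(\omega;Y)=-\mathbb E\log\sum_{\omega''}\exp\Big(-\frac{\|\vartheta(\omega)+\nu\xi-\vartheta(\omega'')\|_2^2}{2\nu^2}\Big).$$

The sum is finite, and we may differentiate under the expectation:

$$\frac{d}{ds}\mathsf I(\omega;Y)=\frac\eta\nu\,\mathbb E\langle\xi',u_t(\omega')-u_t(\omega)\rangle=-\frac\eta\nu\,\mathbb E\langle\xi',u_t(\omega)\rangle.\tag{6}$$

**Localization.** Apply Lemma 6 to $(\omega,\xi)$ and to $(\omega',\xi')$. By the triangle inequality through $Y$,

$$\operatorname{dist}(\vartheta(\omega),\vartheta(\omega'))\le6\sqrt H$$

except with probability $2/K$. Since $|\langle\xi',u_t\rangle|\le A\|\xi'\|_1$, Cauchy–Schwarz bounds the contribution of the exceptional event by $A\sqrt{2K}$. Define

$$\mathcal U(\omega')=\{0\}\cup\{u_t(\omega''):\operatorname{dist}(\vartheta(\omega''),\vartheta(\omega'))\le6\sqrt H\}.$$

This set depends only on $\omega'$, which is independent of $\xi'$. Therefore

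$$-\mathbb E\langle\xi',u_t(\omega)\rangle\le A\sqrt{2K}+\max_{\omega'}\,\mathbb E_\xi\max_{u\in\mathcal U(\omega')}\langle\xi,u\rangle.\tag{7}$$

**The width of the updates.** Fix $\omega'$. Each $u\in\mathcal U(\omega')$ comes from a gradient history $(g_t,\dots,g_0)$, with the zero history for $u=0$. For two histories, regularity and Cauchy–Schwarz give

$$\|u-\tilde u\|_2^2\le\frac{\Lambda^2}{1-\mu}\sum_k\mu^k\|g_{t-k}-\tilde g_{t-k}\|_2^2.$$

Apply (F3), using an independent Gaussian vector for each lag $k$:

$$\mathbb E\max_u\langle\xi,u\rangle\le\frac{\Lambda}{\sqrt{1-\mu}}\sum_k\mu^{k/2}\,\mathbb E\max_{\text{histories}}\langle\xi,g_{t-k}\rangle.$$

By (4) and $\eta K\le1$, each relevant iterate $\theta_{t-k}(\omega'')$ is within distance $6\sqrt H+A(k+1)$ of $\vartheta(\omega')$. Its batch gradient is an average of vectors $\ell'\nabla f$ with $|\ell'|\le1$. Lemma 7 therefore bounds the right side by

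$$C\Lambda\sum_k\mu^{k/2}\sqrt{HK}\,(\sqrt H+k+1)\log(2K)\le C\Lambda H\sqrt K\log(2K).$$

By (6) and (7), one step adds at most $C\Lambda\eta KH\log(2K)/\sigma$ to the information. The information is zero at $t=0$. Lemma 5 with $J=C\Lambda\tau H\log(2K)$ proves (3). ∎

## C Proof of Theorem 2

Start in $|0\rangle$. For $j=1,\dots,K$, apply $R_y(\theta^{(j)})$ and then $R_z(x^{(j)})$. Finally apply $R_y(x^{(K+1)})$ and measure $X$. Take the first $K$ features uniform on $\{0,\pi\}$, the last uniform on $[0,2\pi)$, and the label uniform on $\{\pm1\}$, all independent.

Since $ZR_y(\theta)Z=R_y(-\theta)$, we have $yf=\sin(\langle z,\theta\rangle+\varphi)$. Here $z$ is uniform on $\{\pm1\}^K$ and $\varphi$ is an independent uniform phase. The population risk is always $1/2$, so

$$\mathrm{Gen}=\tfrac12\mathbb E\Phi(\theta_T),\qquad\Phi(\theta)=\frac1m\sum_i\sin(\langle z_i,\theta\rangle+\varphi_i).$$

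Training is Adam ascent on $\Phi$ with constant $2\varepsilon$. In this proof, $g_t=\nabla\Phi(\theta_t)$ and $\theta_{t+1}=\theta_t+\eta u_t$. Put $n=\sqrt m+\varepsilon m$ and $\kappa=\tau/n$.

**The first step.** The phases at $\theta_0$ are uniform and independent of the $z_i$. Thus each $g_0^{(j)}$ has second moment $1/(2m)$ and fourth moment at most $3/m^2$. Hölder's inequality gives $\mathbb E|g_0^{(j)}|\ge c/\sqrt m$. By convexity of $a\mapsto a^2/(a+2\varepsilon)$,

$$\mathbb E\langle g_0,u_0\rangle\ge cK/n.\tag{8}$$

**Later steps.** With probability at least $1-2e^{-K}$, the matrix with rows $z_i$ has norm at most $C\sqrt K$ [15, Theorem 4.4.5]. On this event, $\|\nabla\Phi\|_2\le C\sqrt{K/m}$ and $\|\nabla^2\Phi\|\le CK/m$ everywhere. Since $|u_t|\le\min\{A,|\hat m_t|/(2\varepsilon)\}$ in each coordinate, we get successively

$$\|u_t\|_2\le C\sqrt{Km}/n,\qquad\|\theta_t-\theta_0\|_2\le C\kappa\sqrt{m/K},\qquad\|g_t-g_0\|_2\le C\kappa\sqrt{K/m}.$$

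Apply (1) to the constant sequence $g_0$ and the actual sequence. The vector with entries $(|g_0^{(j)}|+2\varepsilon)(u_t^{(j)}-u_0^{(j)})$ has Euclidean norm at most $C\kappa\sqrt{K/m}$. Its inner product with $u_0$ equals $\langle g_0,u_t-u_0\rangle$, which is therefore at most $C\kappa K/n$ in absolute value. Taylor's theorem gives

$$\Phi(\theta_T)-\Phi(\theta_0)-\eta T\langle g_0,u_0\rangle\ge-C\kappa^2.$$

Off the event, the left side is at least $-(A+1)\tau\ge-Cm\kappa$. Using $\mathbb E\Phi(\theta_0)=0$ and (8),

$$2\,\mathrm{Gen}\ge c\kappa-C\kappa^2-Cme^{-K}\kappa.$$

This proves the theorem when $K/m$ is large enough and $\kappa$ is small enough. ∎

## D Proof of Theorem 3

The constant $C_0$ is chosen last. We may thus assume that $\lambda$ is large, and that any fixed power of $\lambda mT/\varepsilon$ is at most $e^{c\lambda}$ for any prescribed $c>0$. Put

$$\zeta=e^{-10\lambda},\qquad\varepsilon_0=12\varepsilon.$$

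Note that $T\ge\tau\ge R\ge\lambda^{10}$.

### D.1 The network

**Lemma 8 (Realizing Fourier sums).** Let $x\in\{0,\pi\}^D$ and $h_r(x)\in\{0,\pm1\}^K$. If $c_r>0$ and $\sum_rc_r\le1$, then

$$\sum_{r=1}^nc_r\cos(\langle h_r(x),\theta\rangle+\varphi_r)$$

is the output of a QNN with $K$ trainable $R_y$ gates, one upload and $D+\lceil\log_2n\rceil+2$ qubits.

*Proof.* Load $x$ into the computational basis with gates $R_y(x^{(i)})$. Prepare an index register in which $r$ has probability proportional to $c_r$. Add a work qubit and a spare qubit, both in $|0\rangle$.

Apply each $R_y(\theta^{(j)})$ to the work qubit. Using fixed gates controlled on $(x,r)$, conjugate it by the identity, by $Z$, or by a swap with the spare qubit, according as $h_r(x)_j$ is $1$, $-1$ or $0$. Finally measure $(\sum_rc_r)\sum_r|r\rangle\langle r|\otimes(\cos\varphi_r\,Z-\sin\varphi_r\,X)$ on the index register and the work qubit. ∎

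**Data.** An input consists of a uniform address in $\{1,\dots,2^\lambda\}$ and a uniform sign, and its label is $1$. A fixed table assigns a vector in $\{\pm1\}^d$ to each address, where

$$d=\big\lfloor\min\{R^2/\lambda^{20},\ \lambda^4m/4\}\big\rfloor\ge1.$$

Let $z$ be this vector multiplied by the sign. We draw the table uniformly at random and bound the average of $\mathrm{Gen}$ from below. Some fixed table then satisfies the same bound.

The training addresses are distinct except with probability $m^22^{-\lambda}$. We condition on this, so that $z_1,\dots,z_m$ are independent and uniform.

**Memory.** Use $d$ blocks of $k_1$ gates, and let $\psi_l$ be the sum of the angles in block $l$. Choose $k_1$ so that

$$b:=k_1\eta T/\lambda\in[b_0,2b_0],\qquad b_0=\max\{\varepsilon_0,d^{-1/2}\}.$$

This is possible because $\eta T\le1/(\lambda\sqrt m)\le\lambda b_0$. We have $b\le24$. The number of gates used is $K\lambda db/\tau\le K/2$, because $\varepsilon d\le\tau/\lambda^{20}$ and $\sqrt d\le\tau/\lambda^{10}$.

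The mean of $\cos\langle h,\psi\rangle$ over $h\in\{\pm1\}^d$ is $\prod_l\cos\psi_l$. Sample $O(d\zeta^{-2}\log(d/\zeta))$ vectors $h$. Hoeffding's inequality and a net of the torus show that, for some sample, the average $Q(\psi)$ of these cosines satisfies

$$\Big\|\nabla Q(\psi)-\nabla\prod_l\cos\psi_l\Big\|_\infty\le\zeta\qquad\text{for all }\psi.\tag{9}$$

**Clock.** Use $k_0=\lfloor K/2\rfloor$ further gates. Their angles will stay equal, and $\chi$ denotes their sum. Choose $W\in[AR,2AR]$ with $k_0/W$ an integer.

Let $\nu$ be a random element of $k_0^{-1}\mathbb Z\cap[-1,1]$ with weights proportional to $e^{-\lambda^6\nu^2/2}$. For a point $\chi_*\in[0,W]$ chosen below, put

$$G(\chi)=\mathbb E\cos(\nu(\chi-\chi_*)).$$

Without the restriction to $[-1,1]$, Poisson summation would make $G$ a normalized sum of Gaussians of width $\lambda^3$ and spacing $2\pi k_0$. The restriction removes mass at most $Ce^{-\lambda^6/4}$, and $k_0\ge\lambda^{10}$. Hence, for $|\chi-\chi_*|\le k_0$,

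$$G\text{ and }G'\text{ are within }\zeta\text{ of }e^{-(\chi-\chi_*)^2/(2\lambda^6)}\text{ and its derivative.}\tag{10}$$

This range contains every reachable $\chi$, since $|\chi|\le A\tau$ and $k_0\ge\lambda\tau/3$.

**Output.** For a number $0<\delta\le e^{-\lambda/3}$ chosen below, take $f=F/6$, where

$$F=\sin(\chi/W)+G(\chi)\big(2+\sin\langle z,\psi\rangle\big)-\frac{\varepsilon_0}{b}\,Q(\psi)+\varepsilon_0\delta\sin\langle z,\psi\rangle.$$

This is a Fourier sum whose coefficients have total absolute value at most $6$. To realize a clock frequency $\nu$, give the coefficient $\operatorname{sign}\nu$ to $|\nu|k_0$ cyclically consecutive clock gates, and average over the $k_0$ shifts. Unused gates get coefficient zero. Lemma 8 then gives a network on $O(\lambda+\log K)$ qubits.

When the clock angles are equal, cyclic symmetry gives each of them the derivative $\partial_\chi F$. They therefore stay equal. Each gate in memory block $l$ has derivative $\partial_{\psi_l}F$.

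The loss is $1/2-F/12$. Training is thus Adam ascent on $F$ with constant $\varepsilon_0$, at learning rate $k_0\eta$ for $\chi$ and $k_1\eta$ for $\psi$. Below, gradients and updates refer to this ascent. Since the population law of $z$ is symmetric,

$$\mathcal R-\hat{\mathcal R}=\frac{G(\chi)+\varepsilon_0\delta}{12}\,\Phi(\psi),\qquad\Phi(\psi)=\frac1m\sum_i\sin\langle z_i,\psi\rangle.\tag{11}$$

### D.2 The clock

Put

$$v_0=\frac{k_0\eta}{1+W\varepsilon_0}\le1,\qquad T_1=T-\lceil\lambda^6/v_0\rceil.$$

Considering the cases $\tau\varepsilon\le1$ and $\tau\varepsilon>1$ gives $cR\le v_0T\le CR$. Hence

$$(T-T_1)/T\le C\lambda^6/R\le1/2.\tag{12}$$

Let $\bar\chi_t$ be the deterministic trajectory obtained by keeping only the term $\sin(\chi/W)$. Its total movement is at most $\frac\tau2\min\{A,1/(W\varepsilon_0)\}\le W/2$. Its gradients therefore lie in $[1/(2W),1/W]$, and it is increasing. Set

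$$\chi_*=\bar\chi_{T_1}+2\lambda^4.$$

**Lemma 9.** For every training set and batch sequence, $|G(\chi_t)|\le2\zeta$ for $t\le T_1$, and $|G(\chi_T)-1|\le3/\lambda^2$.

*Proof.* The clock gradient is $g_t=W^{-1}\cos(\chi_t/W)+r_tG'(\chi_t)$ for some $r_t\in[1,3]$. It is at most $1$ in absolute value. Each step moves $\chi$ by at most $A$.

*Before $T_1$.* Let $D_t=\max_{r\le t}|\chi_r-\bar\chi_r|$. While $D_t\le1$ and $t\le T_1$, we have $\chi_t\le\chi_*-\lambda^4$. By (10), $|G|,|G'|\le2\zeta$ there. Using (1), with the reference trajectory supplying $\hat v_t$, we obtain

$$D_{t+1}\le D_t+CWv_0\big(D_t/W^2+\zeta\big).$$

Since $v_0T\le CW$, induction gives $D_t\le CW^2\zeta\le1$ up to time $T_1$. This proves the first claim.

*Arrival.* Until $\chi_t$ first reaches $\chi_*-\lambda^2$, all gradients lie in $[1/(3W),1]$, by (10). All steps are then positive, and $\hat v_t\in[(3W)^{-2},1]$.

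If $g_t^2\le\hat v_{t-1}/2$, then $\hat v_t\le\frac{1+\beta_2}2\hat v_{t-1}$. This cannot happen $\lambda$ times in a row. At any other step, $\hat v_t\le2g_t^2$ and $\hat m_t\ge(1-\beta_1)g_t$, so the clock advances by at least $cv_0$.

If the clock did not arrive, it would advance by at least $c\lambda^5$ in the last $T-T_1$ steps. The distance to cover is at most $3\lambda^4$. So it enters the interval $|\chi-\chi_*|\le\lambda^2$ by time $T$.

*Trapping.* Suppose that $\lambda^2\le|\chi_t-\chi_*|\le2\lambda^2$. The last $\lambda$ positions are within $A\lambda\le\lambda^2/2$ of $\chi_t$. By (10) and $W\ge\lambda^{10}$, their gradients point towards $\chi_*$ and have size at least $c\lambda^{-4}$. Older gradients have total weight at most $C\beta_1^\lambda$ in $\hat m_t$. The next step is therefore towards $\chi_*$.

It follows that $|\chi_T-\chi_*|\le2\lambda^2$, and (10) gives the second claim. ∎

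### D.3 The memory

Define

$$X_t=\psi_t/b,\qquad\alpha=\lambda/T,\qquad y_*=\frac1{\lambda^2b\sqrt d},\qquad y_t=y_*e^{\alpha(t-T_1)},\qquad\delta=\sqrt m\,y_0.$$

Then $X_{t+1}=X_t+\alpha u_t$. Also $y_*\le\lambda^{-2}$, $y_0\ge e^{-2\lambda}$ and $\delta\le e^{-\lambda/3}$.

Let $\bar z_t$ be the mean of $z$ over batch $t$. We compare $X_t$ with the linear recursion

$$Y_0=0,\qquad Y_{t+1}=Y_t+\alpha\sum_kp_{t,k}\,(Y_{t-k}+\delta\bar z_{t-k}).\tag{13}$$

We will use the following elementary bound for nonnegative sequences with $D_0=0$:

$$D_{t+1}\le D_t+\alpha\max_{r\le t}D_r+a_t\ \text{ for all }t\quad\Longrightarrow\quad D_t\le\sum_{r<t}e^{\alpha(t-r)}a_r.\tag{14}$$

**The linear solution.** Write $Y_t=\delta\sum_{r<t}c_{t,r}\bar z_r$. The coefficients are deterministic and nonnegative. By (14) and $p_{t,k}\le\beta_1^k$, they satisfy $c_{t,r}\le C\alpha e^{\alpha t}$.

Their sum over $r$ is $\rho_t-1$, where $\rho_0=1$ and $\rho_{t+1}=\rho_t+\alpha\sum_kp_{t,k}\rho_{t-k}$. This sequence is increasing, and $\rho_{t+1}\le(1+\alpha)\rho_t$. Thus $\rho_{t-k}\ge(1-\alpha k)\rho_t$, and so $\rho_{t+1}\ge(1+\alpha-C\alpha^2)\rho_t$. Since $\alpha^2T\le1$, we get

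$$ce^{\alpha t}\le\rho_t\le e^{\alpha t}.$$

Collect terms as $Y_t=\sum_iw_{t,i}z_i$. The weights are nonnegative and depend only on the batch indices. Each has mean at most $y_t/\sqrt m$. Each independent index contributes at most

$$\frac{C\delta\alpha e^{\alpha t}}B\le \frac{Cy_t}{\lambda\sqrt m},$$

because $BT\ge\lambda^2m$. By Chernoff's bound and a union bound, except with probability $e^{-c\lambda}$,

$$w_{t,i}\le2y_t/\sqrt m\quad(t\le T_1,\ i\le m),\qquad\sum_iw_{T_1,i}\ge c\sqrt m\,y_*.\tag{15}$$

The second inequality always holds. For full batches, so does the first. Given (15), Hoeffding's inequality for the signs $z_i$ shows that, except with probability $e^{-c\lambda}$,

$$\|Y_t\|_\infty\le\sqrt\lambda\,y_t\qquad(t\le T_1).\tag{16}$$

**Lemma 10.** If (16) holds, then $\|X_T-Y_{T_1}\|_\infty\le Cy_*/\lambda$.

*Proof.* Let $t<T_1$, and assume inductively that $\|X_r\|_\infty\le2\sqrt\lambda\,y_r$ for $r\le t$. Put

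$$E_t=y_t\Big(\frac{y_t}{\lambda y_*}+e^{-\lambda/8}\Big),$$

which is increasing in $t$. The memory gradient divided by $\varepsilon_0$ differs from $X_t+\delta\bar z_t$ by three errors, which we bound in the sup norm.

1. Replacing $-b^{-1}\nabla\prod_l\cos\psi_l$ by $X_t$ costs at most $C\|X_t\|_\infty\|\psi_t\|_2^2$. This is at most $CE_t$, since $\|\psi_t\|_2^2\le4\lambda^{-3}(y_t/y_*)^2$.
2. Replacing $\cos\langle z,\psi_t\rangle$ by $1$ in the term with $\delta$ costs at most $\delta db\|X_t\|_\infty\le E_t$.
3. By (9) and Lemma 9, the approximation by $Q$ and the term with $G$ cost at most $\zeta/b+2\zeta/\varepsilon_0\le E_t$.

For these rescaled gradients, Adam's update is $u_t=\hat m_t/(1+\sqrt{\hat v_t})$. Thus, in each coordinate,

$$|u_t-\hat m_t|\le|\hat m_t|\sqrt{\hat v_t}\le C(\lambda y_t^2+\delta^2)\le CE_t.$$

Here we used $y_*\le\lambda^{-2}$ and $\delta^2=\delta\sqrt m\,y_0$. So $X$ obeys (13) with error at most $C\alpha E_t$. By (14),

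$$\|X_{t+1}-Y_{t+1}\|_\infty\le Cy_{t+1}\,\alpha\sum_{r\le t}\Big(\frac{y_r}{\lambda y_*}+e^{-\lambda/8}\Big)\le \frac{Cy_{t+1}}\lambda.$$

Together with (16), this closes the induction.

After time $T_1$ we use only the bound on Adam's steps. By (12),

$$\|X_T-X_{T_1}\|_\infty\le A\alpha(T-T_1)\le C\lambda^7/R\le Cy_*/\lambda.$$

The last inequality uses $\sqrt d\le R/\lambda^{10}$ and $b\le24$. ∎

### D.4 The generalization gap

Put

$$\kappa=\frac{dby_*}{\sqrt m}=\lambda^{-2}\sqrt{d/m}\le\frac12,\qquad \psi^\circ=bY_{T_1}=\sum_ia_iz_i,\qquad a_i=bw_{T_1,i}.$$

Fix batch indices satisfying (15). Then

$$0\le da_i\le2\kappa\le1,\qquad\frac1m\sum_ida_i\ge c\kappa,\qquad d\sum_ia_i^2\le4\lambda^{-4}.$$

Independence of the signs gives

$$\mathbb E\,\Phi(\psi^\circ)=\frac1m\sum_i\sin(da_i)\prod_{i'\ne i}(\cos a_{i'})^d\ge c\kappa.\tag{17}$$

To pass from $\psi^\circ$ to $\psi_T$, we show that, except with probability $e^{-c\lambda}$,

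$$\sup_\psi\|\nabla\Phi(\psi)\|_1\le2d\sqrt{\lambda/m}.\tag{18}$$

Fix $\psi$ and $v\in\{\pm1\}^d$. The variable $\langle z,v\rangle\cos\langle z,\psi\rangle$ is symmetric and bounded in absolute value by $|\langle z,v\rangle|$. It is therefore sub-Gaussian with variance proxy $d$. Hence

$$\Pr\big[\langle v,\nabla\Phi(\psi)\rangle>d\sqrt{\lambda/m}\big]\le e^{-d\lambda/2}.$$

Take a union bound over $v$ and a grid on the torus of mesh at most $1/(dm)$, with at most $(14dm)^d$ pairs in all. The function $\langle v,\nabla\Phi\rangle$ is $d^2$-Lipschitz for the sup norm. This proves (18).

Suppose now that (16) and (18) hold. Lemma 10 gives

$$|\Phi(\psi_T)-\Phi(\psi^\circ)|\le C\kappa/\sqrt\lambda.$$

Since $\Phi(0)=0$ and $\|\psi_T\|_\infty\le Cb\sqrt\lambda\,y_*$, we also have $|\Phi(\psi_T)|\le C\lambda\kappa$. By (11) and Lemma 9,

$$\big|12(\mathcal R-\hat{\mathcal R})(\theta_T)-\Phi(\psi^\circ)\big|\le C\kappa/\sqrt\lambda.$$

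The exceptional events, including repeated addresses, have total probability at most $Ce^{-c\lambda}\le\kappa/\lambda$. Both the gap and $\Phi$ are bounded by one in absolute value. With (17), we conclude that

$$\mathrm{Gen}\ge c\kappa\ge c\,\min\Big\{1,\ \frac R{\lambda^{12}\sqrt m}\Big\}.$$

∎
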